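# Matrix-Based Linear Solvers: Which Updates Are Bayesian?

Claude

*Autonomous unpublished manuscript*

**Abstract** Matrix-based probabilistic linear solvers place a Gaussian prior on $A^{-1}$ and update it by the formulae for linear observations. A solver, however, chooses directions $S$ and observes $AS$, which is not linear in $A^{-1}$. We show that, for any prior with a density, the posterior after $m$ products carries a factor $|\det A|^{-m}$ which these formulae omit. We then ask whether some other prior makes the Gaussian update a posterior mean for every fixed choice of directions. We admit every prior under which $A^{-1}$ is integrable and is not almost surely the initial estimate. For Kronecker models that multiply from one side, only the zero-mean update, which yields GMRES, can be justified in this way. For symmetric Kronecker models and positive-definite $A$, only the BFGS update can. Every other update in these two families is a posterior mean at no more than one step, whatever the prior. Finally, no prior on the matrix has the distributions of solution-based inference as its solution marginals.

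**Keywords** Probabilistic linear solvers · Matrix-based inference · Quasi-Newton updates · Conditional expectation

## 1 Introduction

Suppose that the system
$$Ax^*=b \tag{1}$$
is to be solved, where $b\neq0$ is known and the invertible matrix $A\in\mathbb R^{d\times d}$, $d\ge2$, is accessible through matrix-vector products. In the matrix-based inference (MBI) of Hennig (2015) the unknown is $H=A^{-1}$. The solver selects directions $S$, computes $Y=AS$, and conditions a Gaussian prior on the equation $HY=S$. Bartels et al. (2018) extended this scheme to products with $A^\top$ and showed that its formulae then contain the solution-based inference (SBI) of Cockayne et al. (2019a). They also gave a family of MBI models that reproduce conjugate gradients (CG), and a model that reproduces the generalised minimal residual method (GMRES).

The Gaussian formulae would be Bayes' rule if $Y$ were chosen and $S$ observed. A solver does the opposite. Both experiments confine $H$ to the same affine set, but this set has probability zero, and the conditional law on it depends on which variable was observed. This is the Borel–Kolmogorov phenomenon (Chang and Pollard 1997). It is therefore not clear that an MBI solver is Bayesian in the sense of Cockayne et al. (2019b). We pose the question generously: is the *mean* of the update a posterior mean under *any* prior?

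It is known that solution-based Krylov solvers are not strictly Bayesian, because their directions depend on $x^*$ (Bartels et al. 2018; Fanaskov 2024; Hegde et al. 2026). The obstruction studied here is different, as it is present for directions fixed in advance. On the matrix side, the closest work is that of Hennig and Kiefel (2013), who derived quasi-Newton rules from Gaussian models, and of Wenger and Hennig (2020). The latter noted the difficulty of reconciling Gaussian models for $A$ and $A^{-1}$, and constructed covariances under which the two correspond. To our knowledge, the conditioning step itself has not been examined.

### 1.1 Contribution

There are three main findings.

1. For priors with a density, the posterior after $m$ products is the restricted prior multiplied by $|\det H|^m$. This covers adaptive directions and products from both sides. No prior on $A$ reproduces the means and covariances of SBI for all fixed directions (Section 2).
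2. Among the symmetric Kronecker models used for CG, only the BFGS update is a posterior mean, for all steps and fixed directions, under a non-trivial prior on positive-definite matrices. Each other update can be right at one step but never at two. Under a moment condition, the impossibility extends to every fixed nondegenerate covariance on symmetric matrices (Section 3).
3. Among the general Kronecker models, only those with zero mean and one-sided information have this property. They include the GMRES model, whose standardised squared error has the law $\chi^2_{d+m}$ rather than the reported $\chi^2_d$ (Section 4).

Short proofs are given in place, and three lemmas are proved in Appendix A. Arithmetic is exact throughout.

### 1.2 Notation

For $Y$ of full column rank, $P_Y$ is the orthogonal projector onto its range and $P_Y^\perp=I-P_Y$. The columns of $Y_\parallel$ and $Y_\perp$ are orthonormal bases of the range and of its orthogonal complement. We write $\|v\|_M^2=v^\top Mv$, $\|M\|$ for the spectral norm, and $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$ for the Frobenius inner product. The symbols $\prec$ and $\preceq$ denote the Loewner order.

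The initial estimate of $H$ is $H_0$, and $\Delta=H-H_0$. A *prior* is a law on invertible matrices. It is *non-trivial* if it is not the point mass at $H=H_0$. The vector $b$ is fixed.

## 2 Matrix-Based Inference

### 2.1 Background on Gaussian updates

Let $G$ have independent standard normal entries, and let $\Sigma,W\succ0$. The *general model* $\mathcal N(H_0,\Sigma\otimes W)$ is the law of $H_0+\Sigma^{1/2}GW^{1/2}$. Right-multiplied information is $Y=AS$ with $S\in\mathbb R^{d\times k}$, and left-multiplied information is $Z=A^\top L$ with $L\in\mathbb R^{d\times l}$. We always take $S$ and $L$ of full column rank, with $k,l\le d-1$, and put $m=k+l$. The data confine $H$ to
$$\mathcal F=\{H:\ HY=S,\ Z^\top H=L^\top\}.$$
Restricting the prior density to $\mathcal F$ gives the *nominal posterior* $\mathcal N(H_m,\Sigma_m\otimes W_m)$, where
$$
\begin{aligned}
H_m&=H-\Sigma_m\Sigma^{-1}\Delta\,W^{-1}W_m,\\
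\Sigma_m&=\Sigma-\Sigma Z(Z^\top\Sigma Z)^{-1}Z^\top\Sigma,\\
W_m&=W-WY(Y^\top WY)^{-1}Y^\top W .
\end{aligned}\tag{2}
$$
On expanding $H_m$, the unknown $H$ appears only through $HY$ and $Z^\top H$. Replacing $(A,S,L,b)$ by $(W^{1/2}A\Sigma^{1/2},\Sigma^{-1/2}S,W^{-1/2}L,W^{1/2}b)$, and $H_0$ accordingly, reduces the model to $\Sigma=W=I$. In these *standard coordinates*,
$$H_m=H-P_Z^\perp\Delta P_Y^\perp. \tag{3}$$

The *symmetric model* is the law of $H_0+\frac12W^{1/2}(G+G^\top)W^{1/2}$ with $H_0$ symmetric. Here $l=0$, the set $\mathcal F$ consists of symmetric matrices, and the nominal posterior has the same form with parameters $W_m$ and
$$H_m=H-\Pi\Delta\Pi^\top,\qquad \Pi=I-WY(Y^\top WY)^{-1}Y^\top \tag{4}$$
(Hennig 2015). Again $H$ enters only through $HY=S$.

### 2.2 The exact posterior

The next result allows each direction to be a measurable function of $b$ and of the earlier products. The left and right products may come in any fixed order. Let $\mathcal D$ denote the data.

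**Theorem 1.** *Let $H$ have a density $p$ on $\mathbb R^{d\times d}$, or on the symmetric matrices with $l=0$. Almost surely, the law of $H$ given $\mathcal D$ has density proportional to*
$$p(H)\,|\det H|^{m}$$
*with respect to Lebesgue measure on $\mathcal F$.*

*Proof.* In the general case $A$ has density $q(A)=p(H)|\det H|^{2d}$. Given the past, the next product is a fixed linear function of $A$. By Fubini's theorem, conditioning a density on an affine space on a linear function restricts it to a level set. By induction, $A$ given $\mathcal D$ has density proportional to $q$ on
$$\mathcal F_A=\{A:\ AS=Y,\ A^\top L=Z\}.$$

Inversion maps the invertible elements of $\mathcal F_A$ bijectively onto those of $\mathcal F$. Its differential sends the direction $L_\perp XS_\perp^\top$ to $Z_\perp X'Y_\perp^\top$, where
$$X'=-(Z_\perp^\top HL_\perp)\,X\,(S_\perp^\top HY_\perp),\qquad X\in\mathbb R^{(d-l)\times(d-k)}.$$
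Since $HY=S$, the matrix $[S_\parallel,S_\perp]^\top H[Y_\parallel,Y_\perp]$ is block triangular, and its first diagonal block is determined by the data. Hence $|\det(S_\perp^\top HY_\perp)|$ is a constant multiple of $|\det H|$ on $\mathcal F$. The same holds for $|\det(Z_\perp^\top HL_\perp)|$. The Jacobian of inversion is thus proportional to $|\det H|^{(d-k)+(d-l)}$, and dividing $q$ by it gives the claim.

In the symmetric case $q(A)=p(H)|\det H|^{d+1}$. The differential is, up to sign, a congruence on symmetric matrices of order $d-m$, and its Jacobian is proportional to $|\det H|^{d-m+1}$. ∎

Sequential conditioning of this kind is standard in matrix-vector lower bounds (Braverman et al. 2020; Dereziński et al. 2026). The factor arises in passing from $A$ to its inverse.

**Corollary 2.** *Under the Gaussian priors of Section 2.1, the posterior is the nominal posterior reweighted by $|\det H|^m$. For $m\ge1$ in the general model,*
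$$\mathbb E[H\mid\mathcal D]=H_m+m\,\Sigma_m\,\mathbb E[A\mid\mathcal D]^\top\,W_m .$$
*In the symmetric model the same holds with $W_m$ in place of $\Sigma_m$.*

*Proof.* The function $f(H)=|\det H|^m$ is locally Lipschitz, and its gradient $mf(H)H^{-\top}$ is bounded by a polynomial. Under the nominal posterior, Gaussian integration by parts gives $\mathbb E[(H-H_m)f]=\Sigma_m\mathbb E[\nabla f]W_m$, or $W_m\mathbb E[\nabla f]W_m$ in the symmetric model. Divide by $\mathbb E f$. ∎

### 2.3 Exact updates

One could try to cancel the determinant by using the prior $p(H)|\det H|^{-m}$. For Gaussian $p$ and $m\ge1$ this is not integrable, and it changes with $m$. A quite different prior might still justify the estimate $H_m$, which motivates the following definition.

**Definition 3.** An update using right-multiplied information is *exact at step* $m\in\{0,\dots,d-1\}$ under a prior if $\mathbb E\|H\|<\infty$ and, for every fixed $S\in\mathbb R^{d\times m}$ of rank $m$,
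$$H_m=\mathbb E[H\mid AS]\quad\text{almost surely.}$$
Exactness for left-multiplied or two-sided information is defined in the same way.

At step $0$ this says that $H_0=\mathbb EH$. The prior need not be Gaussian or have a density, and nothing is required of its covariance. Asking which priors produce a given form of posterior mean is in the spirit of Diaconis and Ylvisaker (1979).

### 2.4 The relation between MBI and SBI

From the prior $\mathcal N(x_0,\Sigma)$ and the information $Z=A^\top L$, SBI returns the covariance $\Sigma_m$ of Eq. (2) and the mean
$$x_m=x_0+\Sigma Z(Z^\top\Sigma Z)^{-1}(L^\top b-Z^\top x_0).$$
For fixed $L$ this is a correct posterior when $A$ is known and $b$ is seen only through $L^\top b$. Bartels et al. (2018, Section 2.4) showed that it is also the solution marginal of a nominal MBI posterior. That identity has no counterpart for exact posteriors.

**Proposition 4.** *Let $1\le m\le d-1$, and take any prior under which $x^*=Hb$ has mean $x_0$ and covariance $\Sigma\succ0$. It is impossible that, for every fixed $L$ of rank $m$, the law of $x^*$ given $A^\top L$ has mean $x_m$ and covariance $\Sigma_m$. If $x_0\neq0$, the condition on the mean alone is impossible.*

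*Proof.* Rescale so that $\Sigma=I$, and choose $L$ with $L^\top b=0$. Then $x_m=x_0-P_Zx_0$. If $x_m$ is the conditional mean, then $\mathbb E[P_Z]x_0=0$. Hence $\mathbb E\|P_Zx_0\|^2=0$ and $x_m=x_0$ almost surely. If $\Sigma_m$ were the conditional covariance, the law of total covariance would give $I=\mathbb EP_Z^\perp$. The traces are $d$ and $d-m$, a contradiction.

If $x_0\ne0$, apply $L^\top Ax_0=0$ to finitely many $L$ whose columns span $b^\perp$. This shows that $Ax_0$ is a nonzero multiple of $b$. Thus $x^*$ lies on a fixed line, contradicting $\Sigma\succ0$. ∎

## 3 Conjugate Gradients

In this section all priors are concentrated on symmetric positive-definite matrices.

### 3.1 Symmetric Kronecker models

The update (4) needs $W$ only through $WY$. It can therefore be run with
$$W=\beta W_0+\gamma A^{-1},\qquad W_0\succ0,\quad\beta,\gamma\ge0,\quad\beta+\gamma>0, \tag{5}$$
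since $T:=WY=\beta W_0Y+\gamma S$ is available. The case $\gamma=0$ contains all symmetric models with fixed covariance and corresponds to the updates of Greenstadt (1970). The case $\beta=0$ is the block BFGS update. For $W_0=I$ and $H_0=\alpha I$, Bartels et al. (2018, Section 5.2) obtain the CG iterates from the whole family. Probabilistically, its members differ sharply.

**Theorem 5.** *Consider the update (4) with $W$ as in (5) and any symmetric $H_0$.*

(a) *If $\beta>0$, then under any non-trivial prior on positive-definite matrices the update is exact at no more than one step. If it is exact at a step $m\ge1$, then $\mathbb EH\prec H_0$.*

(b) *If $\beta>0$ and $H_0\succ0$, then for each $m\in\{0,\dots,d-1\}$ some such prior makes it exact at step $m$.*

(c) *If $\beta=0$ and $H_0\succ0$, then a Wishart prior on $A$ makes it exact at every step.*

Part (a) is the main assertion. Part (c) restates a classical property of the Wishart law and is included to complete the picture.

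For fixed $S$, observing $Y$ is the same as observing $T$, unless $\beta=0$. The matrix $\Pi^\top$ is a projector onto $\operatorname{range}(T)^\perp$ and is determined by the data. So, by Eq. (4), exactness at step $m$ is equivalent to
$$\mathbb E[P_T^\perp\Delta P_T^\perp\mid AS]=0\quad\text{for every $S$ of rank $m$.}\tag{6}$$

The update commutes with a change of basis that acts by congruence on $H$, $H_0$ and $W$. When $\beta>0$ we may therefore assume $\beta W_0=I$. Then
$$W=I+\gamma H,\qquad N:=HW^{-1}=(A+\gamma I)^{-1},\qquad T=N^{-1}S. \tag{7}$$

The proof of (a) shows that exactness at step $m$ forces $\mathbb E[\det(N)^m\Delta]=0$ and makes $\mathbb E[\det(N)^k\Delta]$ negative-definite for every $k<m$. We write
$$\mathbb E_j[\,\cdot\,]=\mathbb E[\det(N)^j\,\cdot\,].$$

**Lemma 6.** *Let $N\succ0$ and $\Gamma=\Gamma^\top$ be any random matrices, let $0\le m\le d-1$, and let $\mathbb E[\|\Gamma\|(1+\det(N)^m)]<\infty$. Suppose that for every $S$ of rank $m$,*
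$$\mathbb E[P_T^\perp\Gamma P_T^\perp\mid T]=0,\qquad T=N^{-1}S.$$
*Then the following hold.*

(i) $\mathbb E_m[\Gamma]=0$.

(ii) *For $1\le j\le m$ there is a real function $c$ on $\mathbb R^{d\times2j}\setminus\{0\}$ with*
$$\mathbb E_m\big[\Gamma\,e^{-\operatorname{tr}X^\top NX}\big]=c(X)\,XX^\top .$$

(iii) *If this function is negative almost everywhere, then $\mathbb E_{m-j}[\Gamma]\prec0$.*

The Fourier step in its proof follows the argument by which linear regressions characterise spherical laws (Eaton 1986). Here only frequencies of low rank are available, and these turn out to suffice to represent powers of the determinant. The next lemma supplies the moment condition, and the last one the sign.

**Lemma 7.** *In the setting (7), suppose the update is exact at a step $m\ge1$. Then $H_0\succeq0$, and $\|N\|$ is almost surely bounded by a constant.*

**Lemma 8.** *If in addition the prior is non-trivial, then for $\Gamma=\Delta$ and each $1\le j\le m$ the function $c$ of Lemma 6 is negative almost everywhere.*

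*Proof of Theorem 5.* (a) Let the update be exact at step $m\ge1$. By Eq. (6) and Lemma 7, Lemma 6 applies with $\Gamma=\Delta$. Lemmas 8 and 6(iii) give $\mathbb E_k[\Delta]\prec0$ for all $0\le k<m$. The case $k=0$ is $\mathbb EH\prec H_0$. Exactness at a step $k<m$ would give $\mathbb E_k[\Delta]=0$ by Lemma 6(i), so it cannot occur.

(b) Use the coordinates (7). As $H$ ranges over the positive-definite matrices, $N$ ranges over the convex open set $\Omega=\{N\succ0:\gamma N\prec I\}$, and $H=N(I-\gamma N)^{-1}$. Let $N_0\in\Omega$ correspond to $H_0$. Put
$$\Psi(N)=\operatorname{tr}\varphi(N)-\operatorname{tr}(H_0N)+\text{const},\qquad\varphi'(u)=\frac{u}{1-\gamma u},$$
with the constant chosen so that $\Psi(N_0)=0$. Then $\nabla\Psi=\Delta$. Since $\varphi''\ge1$, we have $\Psi(N)\ge\frac12\|N-N_0\|_F^2$, so $\{\Psi\le\varepsilon\}$ is a compact subset of $\Omega$ for small $\varepsilon>0$.

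Give $N$ the density proportional to $(\varepsilon-\Psi)_+\det(N)^{-m}$. By Theorem 1, applied to $A+\gamma I$, its posterior density is proportional to $(\varepsilon-\Psi)_+$ on $\{N:NT=S\}$. For symmetric $J$ with $JT=0$, the function
$$\langle J,\Delta\rangle(\varepsilon-\Psi)_+=-\tfrac12\,\partial_J(\varepsilon-\Psi)_+^2$$
integrates to zero over this affine space. This is Eq. (6).

(c) Let $A$ be Wishart with $\nu>d+1$ degrees of freedom and scale matrix $H_0^{-1}/(\nu-d-1)$, so that $\mathbb EH=H_0$. In the basis $[S_\parallel,S_\perp]$ it is again Wishart, and the Schur complement $A_{22}-A_{21}A_{11}^{-1}A_{12}$ is independent of $(A_{11},A_{21})$ (Muirhead 1982, Theorem 3.2.10). Its inverse $S_\perp^\top HS_\perp$ is therefore independent of $AS$. Since $T=\gamma S$, Eq. (6) follows. ∎

### 3.2 Arbitrary covariances

The Kronecker structure is not the cause of the failure. Let $\mathcal C$ be any fixed positive-definite operator on the symmetric matrices. The nominal posterior mean of $\mathcal N(H_0,\mathcal C)$ is
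$$H_m=\arg\min\big\{\langle H'-H_0,\mathcal C^{-1}(H'-H_0)\rangle:\ H'=H'^\top,\ H'Y=S\big\}. \tag{8}$$

**Proposition 9.** *Under any non-trivial prior on positive-definite matrices with $\mathbb E\|H\|^{d^2}<\infty$, the update (8) is exact at no more than one step.*

*Proof.* The optimality condition in (8) is $P_Y^\perp\,\mathcal C^{-1}(H_m-H_0)\,P_Y^\perp=0$. Exactness at step $m$ therefore gives the hypothesis of Lemma 6 with $N=H$ and $\Gamma=\mathcal C^{-1}\Delta$. The moment condition holds because $md+1\le d^2$. In particular $\mathbb E_m[\Delta]=0$.

Let $m\ge1$ and $\xi=\operatorname{tr}X^\top\Delta X$. Pairing Lemma 6(ii) with $\mathcal C(XX^\top)$ and using $\mathbb E_m[\xi]=0$ gives
$$c(X)\,\langle XX^\top,\mathcal C(XX^\top)\rangle=e^{-\operatorname{tr}X^\top H_0X}\;\mathbb E_m[\xi(e^{-\xi}-1)].$$
The right side is negative unless $\mathbb E\xi^2=0$. For a non-trivial prior $\mathbb E\xi^2$ is a nonzero polynomial in $X$, so $c<0$ almost everywhere. Thus $\mathbb E_k[\Gamma]\prec0$ for all $k<m$, and Lemma 6(i) excludes exactness at those steps. ∎

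## 4 GMRES

We return to the general model and to priors on all invertible matrices. Bartels et al. (2018, Section 6.3.2) observed that $H_mb$ is the GMRES iterate started at zero when $H_0=0$, $W=I$ and $S$ is the Arnoldi basis. This section shows that $H_0=0$ is also the only choice for which the update has a Bayesian justification.

### 4.1 Zero prior mean

In this case the tilted law of Theorem 1 involves the induced Ginibre ensemble (Fischmann et al. 2012), and the error can be computed.

**Proposition 10.** *Let $H\sim\mathcal N(0,\Sigma\otimes W)$, and let $m\le d-1$ products be taken, possibly adaptively, all from the same side. Then $\mathbb E[H\mid\mathcal D]=H_m$. With $x_m=H_mb$ and $r_m=b-Ax_m$, the following hold.*

(a) *For right-multiplied information, given $\mathcal D$,*
$$\|x^*-x_m\|^2_{\Sigma^{-1}}\sim\|r_m\|_W^2\;\chi^2_{d+m}.$$

(b) *For left-multiplied information and $b^\top Wb=1$,*
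$$\operatorname{Cov}(x^*\mid\mathcal D)=\frac{d-m\theta}{d-m}\,\Sigma_m,\qquad\theta=b^\top L(L^\top W^{-1}L)^{-1}L^\top b\in[0,1].$$

*Proof.* Use standard coordinates. For right-multiplied information the nominal posterior is the law of
$$H=H_m+(S_\parallel G_1+S_\perp G_2)Y_\perp^\top,$$
where $G_1\in\mathbb R^{m\times(d-m)}$ and $G_2\in\mathbb R^{(d-m)\times(d-m)}$ are independent and standard normal. As in Theorem 1, $|\det H|$ is proportional to $|\det G_2|$. The exact posterior therefore leaves $G_1$ unchanged and independent of $G_2$, and reweights $G_2$ by $|\det G_2|^m$.

The new law of $G_2$ is invariant under left and right orthogonal multiplication, so its mean is zero. The determinant is homogeneous of degree one in the first column. The length $t$ of that column thus has density proportional to $t^{d-m-1}t^me^{-t^2/2}$. Consequently $\|G_2u\|^2\sim\|u\|^2\chi^2_d$ for every fixed $u$. Take $u=Y_\perp^\top b$, which has norm $\|r_m\|$, and add the independent term $\|G_1u\|^2\sim\|u\|^2\chi^2_m$. This proves (a).

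For left-multiplied information, transposition gives
$$x^*-x_m=Z_\perp(G_1^\top L_\parallel^\top b+G_2^\top L_\perp^\top b),\qquad\|L_\parallel^\top b\|^2=\theta .$$
Its covariance is $\big(\theta+(1-\theta)\frac d{d-m}\big)P_Z^\perp$, which is (b). ∎

The nominal posterior has $\chi^2_d$ in (a) and $\Sigma_m$ in (b). It is therefore overconfident, even when $A$ is drawn from the stated prior. In (a), for $r_m\ne0$, the nominal credible ellipsoid of a fixed level has true probability $\Pr(\chi^2_{d+m}\le\tau_d)$, where $\tau_d=d+O(\sqrt d)$ is the corresponding quantile of $\chi^2_d$. This tends to zero when $m/\sqrt d\to\infty$. For $d=100$ and $m=50$, the nominal 95% ellipsoid of the GMRES model has probability about 6%. Using the quantile of $\chi^2_{d+m}$ restores exact coverage under this prior.

### 4.2 Nonzero prior mean and two-sided information

**Theorem 11.** *Consider the update (2) under any non-trivial prior.*

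(a) *If $H_0\ne0$, the right-multiplied update is exact at no more than one step. The same holds for the left-multiplied update.*

(b) *For any $H_0$, the update fails to be exact in at least one of three situations: before any product, after one right product, or after one right and one left product.*

*Proof.* Use standard coordinates.

(a) By transposition it suffices to treat right-multiplied information. Suppose the update is exact at steps $k<m$. Fix $S$ of rank $m$ and $v$ with $v^\top S=0$, and put $u=H_0^\top v$. Since $v^\top HP_Y=0$, Eq. (3) gives
$$v^\top H_mu=\|u\|^2-\|P_{AS}u\|^2 .$$
The same formula holds at step $k$ for any submatrix $S'$ of $k$ columns of $S$. Both expressions have expectation $v^\top\mathbb E[H]u$. As $\operatorname{range}(AS')\subset\operatorname{range}(AS)$, it follows that $P_{AS}u\in\operatorname{range}(AS')$ almost surely. These ranges intersect in $\{0\}$ as $S'$ varies, so $v^\top H_0AS=0$ almost surely.

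Thus $v^\top H_0As=0$ almost surely for each orthogonal pair $(v,s)$. The pairs $(e_i,e_j)$ and $(e_i-e_j,e_i+e_j)$ show that $H_0A=\lambda I$ for a random scalar $\lambda$, which is nonzero because $H_0\ne0$. Hence $H=H_0/\lambda$, and $H_0$ is invertible. Since $H_0Y=\lambda S$, the data at step $m$ determine $H$, and exactness gives $H=H_m$. By Eq. (3), $(\lambda^{-1}-1)H_0P_Y^\perp=0$. So $\lambda=1$ and the prior is trivial.

(b) Suppose the update is exact in all three situations. By (a), $H_0=0$. Fix nonzero $s$ and $t$, and let $y=As$ and $z=A^\top t$. Eq. (3) gives
$$H_2-H_1=\frac{z\,t^\top P_y^\perp}{\|z\|^2},\qquad s^\top(H_2-H_1)t=\frac{(t^\top y)\,\|P_y^\perp t\|^2}{\|z\|^2}.$$
The last quantity has conditional mean zero given $y$, yet its sign is determined by $y$. It must vanish, so $t$ is almost surely orthogonal or parallel to $y$. Since $y\neq0$, this cannot hold for all $t$ in a countable dense set. ∎

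## 5 Discussion

The Gaussian formulae of matrix-based inference on $A^{-1}$ omit one determinant for each product. For most of the models considered here, no change of prior repairs even the mean. Among the general Kronecker models the exception is the zero-mean, one-sided update behind GMRES. Among the symmetric ones, for positive-definite systems, it is BFGS. The algebraic correspondences of Bartels et al. (2018) are unaffected, as is the convergence of the solvers. Models with a fixed Gaussian prior on $A$ itself are also unaffected, because their observations are linear.

Exactness was required for every fixed choice of directions. The impossibility results therefore also apply, at steps $0$ and $1$, to an adaptive solver whose first direction is a fixed invertible linear image of an arbitrary $b$. They do not exclude exactness at several later steps along one particular adaptive sequence. Section 3 does not treat indefinite symmetric matrices.

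It remains to determine how closely the other updates can be approximated by posterior means. Corollary 2 gives the discrepancy under the Gaussian prior itself, and suggests seeking a correction from a running estimate of $A$.

## Appendix A: Proofs

### A.1 Lemma 6

For $m=0$ the hypothesis is assertion (i), so let $m\ge1$.

*Exchanging the chosen and the observed variable.* Let $f$ be continuous with compact support in the $d\times m$ matrices of rank $m$, and let $g$ be bounded and continuous. By hypothesis $\mathbb E[P_T^\perp\Gamma P_T^\perp f(T)]\,g(S)=0$ for each $S$ of rank $m$. Integrate over $S$ and substitute $S=NT$, which has Jacobian $\det(N)^m$. The moment condition justifies Fubini's theorem, and
$$\int f(T)\,P_T^\perp\,\mathbb E_m[\Gamma g(NT)]\,P_T^\perp\,dT=0 .$$
The factor multiplying $f$ is continuous in $T$, so it vanishes. Hence
$$v^\top\mathbb E_m[\Gamma g(NT)]\,v=0\qquad\text{whenever }T^\top v=0. \tag{9}$$
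This extends by continuity to rank-deficient $T$, because $m\le d-1$. Taking $g=1$ proves (i).

*Real frequencies.* For complex symmetric $\Theta$ with $\operatorname{Im}\Theta\succeq0$, define the continuous function
$$F(\Theta)=\mathbb E_m[\Gamma e^{i\operatorname{tr}\Theta N}].$$
Let $\Theta=X_1X_1^\top-X_2X_2^\top$ with $X_1,X_2\in\mathbb R^{d\times m}$. If $v^\top\Theta v=0$, then $\|X_1^\top v\|=\|X_2^\top v\|$. So there is an orthogonal $O$ such that $T=X_1-X_2O$ satisfies $T^\top v=0$. Moreover,
$$\operatorname{tr}\Theta N=\operatorname{tr}\big((X_1+X_2O)^\top NT\big)$$
is a function of $NT$. Eq. (9) now gives $v^\top F(\Theta)v=0$.

A quadratic form $q_1$ that vanishes on the null cone of an indefinite real form $q_2$ is a multiple of $q_2$. Indeed, if $q_2(u)>0>q_2(w)$, then $q_2$ has two distinct null lines in the plane spanned by $u$ and $w$. The two forms are proportional on that plane, so $q_1(u)/q_2(u)=q_1(w)/q_2(w)$, and the ratio is constant on $\{q_2\neq0\}$.

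Our $\Theta$ is indefinite when neither of the ranges of $X_1$ and $X_2$ contains the other. Such pairs are dense because $m\le d-1$. By continuity, for all $X_1,X_2$ and all indices,
$$F(\Theta)_{ab}\,\Theta_{a'b'}-F(\Theta)_{a'b'}\,\Theta_{ab}=0. \tag{10}$$

*Continuation.* Let $X=[X_1,X_2]\ne0$ and $\varepsilon>0$, and put
$$\Theta(z)=(z+\varepsilon)X_1X_1^\top+(z-\varepsilon)X_2X_2^\top .$$
Since $\operatorname{tr}X^\top NX\ge0$, the left side of (10) at $\Theta(z)$ is holomorphic for $\operatorname{Im}z>0$ and continuous for $\operatorname{Im}z\ge0$. It vanishes on the real interval $(-\varepsilon,\varepsilon)$. By Schwarz reflection and the identity theorem, it vanishes identically. Setting $z=i$ and letting $\varepsilon\to0$ shows that the real matrix $F(iXX^\top)$ is a multiple of $XX^\top$. This is (ii) for $j=m$. For smaller $j$, pad $X$ with zero columns.

*Integration.* The Gaussian integral over $\mathbb R^{d\times2j}$ is $\int e^{-\operatorname{tr}X^\top NX}dX=\pi^{dj}\det(N)^{-j}$. As $\mathbb E_{m-j}\|\Gamma\|<\infty$, Fubini's theorem gives
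$$\mathbb E_{m-j}[\Gamma]=\pi^{-dj}\int c(X)\,XX^\top\,dX,$$
and (iii) follows. ∎

### A.2 Lemma 7

Fix a countable dense set $\mathcal S$ of $d\times m$ matrices of rank $m$. By Eq. (6), almost surely $P_T^\perp H_0P_T^\perp\succeq0$ for all $S\in\mathcal S$. For any one such realisation of $A$, the matrices $T=(A+\gamma I)S$ are dense. Hence $H_0\succeq0$.

If $\gamma>0$, then $\|N\|\le1/\gamma$. Let $\gamma=0$, so that $N=H$ and $H_m=H-P_Y^\perp\Delta P_Y^\perp$, and put $h=\|H_0\|$. Being a conditional mean of $H$, the matrix $H_m$ is positive semi-definite. Almost surely this holds for all $S\in\mathcal S$, and then by continuity for all $S$ of rank $m$.

Given orthonormal vectors $y$ and $z$, choose $S$ so that $\operatorname{range}(Y)$ contains $y$ and is orthogonal to $z$. The determinant of $H_m$ compressed to their span is nonnegative, so
$$(z^\top Hy)^2\le(y^\top Hy)(z^\top H_0z)\le h\,y^\top Hy .$$
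Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $H$, with orthonormal eigenvectors $e_+$ and $e_-$. Taking $y,z=(e_+\pm e_-)/\sqrt2$ yields $(\lambda_+-\lambda_-)^2\le4h\lambda_+$. Thus $\lambda_+>9h$ implies $\lambda_->\lambda_+/3>h$, and hence $\Delta\succ0$.

For fixed $S$, the event $\{\|HP_Y\|>9h\}$ is determined by the data, because $HY=S$. On this event $P_Y^\perp\Delta P_Y^\perp$ almost surely has positive trace, so the event is null by Eq. (6). Letting $S$ range over $\mathcal S$ gives $\|H\|\le9h$ almost surely. ∎

### A.3 Lemma 8

By Lemma 7, $\Phi=(I+\gamma H_0)^{-1}$ is positive-definite and the symmetric matrix $K=N-\Phi H_0$ is bounded. Moreover,
$$K=\Phi\big((I+\gamma H_0)H-H_0(I+\gamma H)\big)W^{-1}=\Phi\Delta W^{-1},$$
so $\Phi\Delta K=KWK\succeq0$. Multiplying Lemma 6(ii) by $e^{\operatorname{tr}X^\top\Phi H_0X}$ gives
$$M(X):=\mathbb E_m\big[\Delta\,e^{-\operatorname{tr}X^\top KX}\big]=\tilde c(X)\,XX^\top, \tag{11}$$
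where $\tilde c$ has the same sign as $c$. The function $M$ is smooth, since $K$ and $N$ are bounded and $\Delta$ is integrable. Hence $\tilde c(X)=\operatorname{tr}M(X)/\|X\|_F^2$ is smooth for $X\ne0$.

Apply the operator
$$M\ \mapsto\ \sum_{r,s,a}(\Phi X)_{ra}\,\frac{\partial M_{rs}}{\partial X_{sa}}$$
to both expressions in (11). On the first it gives $-\eta(X)$, where
$$\eta(X)=2\,\mathbb E_m\big[\operatorname{tr}(X^\top KWKX)\,e^{-\operatorname{tr}X^\top KX}\big]\ge0 .$$
On the second, use $\sum_s\partial(XX^\top)_{rs}/\partial X_{sa}=(d+1)X_{ra}$. The result is
$$\langle\nabla\tilde c(X),XX^\top\Phi X\rangle+(d+1)\operatorname{tr}(X^\top\Phi X)\,\tilde c(X)=-\eta(X). \tag{12}$$

We solve (12) along its characteristics. Fix $X\ne0$, put $B=X^\top\Phi X$, and for $t\ge0$ let
$$X_t=X(I+2tB)^{-1/2},\qquad w(t)=\det(I+2tB)^{-(d+1)/2}.$$
Then $X_t^\top\Phi X_t=B(I+2tB)^{-1}$, and so
$$\dot X_t=-X_tX_t^\top\Phi X_t,\qquad\dot w=-(d+1)\operatorname{tr}(X_t^\top\Phi X_t)\,w .$$
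By (12),
$$\frac d{dt}\big[w(t)\,\tilde c(X_t)\big]=w(t)\,\eta(X_t).$$

As $t\to\infty$, $\|X_t\|_F^2$ is bounded above and below by positive multiples of $1/t$. Since $M$ is bounded near zero, $\tilde c(X_t)=O(t)$. Also $w(t)=O(t^{-3/2})$, because $B\neq0$ and $d\ge2$. The product tends to zero, and therefore
$$\tilde c(X)=-\int_0^\infty w(t)\,\eta(X_t)\,dt .$$
This is negative whenever $\eta(X)>0$. Finally, $\eta(X)=0$ only if $KX=0$ almost surely. Such $X$ form a linear subspace, which is proper because the prior is non-trivial and $K=\Phi\Delta W^{-1}$. ∎
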